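# A NONPARAMETRIC PROCEDURE TO EVALUATE JUMP DETECTORS WITHOUT GROUND TRUTH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure is given for measuring the error of a jump detector from the noisy data alone. The regression surface is piecewise Lipschitz, with jumps bounded away from zero along an unknown number of Lipschitz curves. The design is a grid or a uniform sample, the errors are sub-Gaussian with scale $\sigma$, and bounds on $\sigma$ and on the regularity constants are known. The detector is arbitrary, except that a quarter of the $n$ observations is withheld from it. The amount of missed and falsely detected curve at tolerance $t$ (at least three pixels on a grid) is estimated up to constant factors in amount and tolerance, with additive error of order $\sigma/\sqrt{nt}$. For Gaussian errors this order is optimal when $t$ is below a small multiple of $\sigma/\sqrt n$, and the Hausdorff distance cannot be assessed at such scales. The procedure also yields honest confidence regions for all but a proportion $p\le 1/10$ of the curves. Their area adapts to every Hölder smoothness $\beta>1$. For Gaussian errors it has optimal order when $p$ is fixed or is any positive power of $\sigma^2/n$.

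**Key Words:** Adaptive confidence region; Edge detection; Hausdorff distance; Jump location curves; Minimax lower bound; Performance measurement; Singular points.

## 1 Introduction

This paper studies how the accuracy of a jump detector can be determined when the true jump location curves (JLCs) of a regression surface are unknown. In a simulation, the detected jumps can be compared with the true ones. For a radar or medical image there is usually nothing to compare them with. The user must nevertheless choose a detector and its window widths, and decide how far to trust the result.

Qiu (2002) proposed a detector that compares one-sided kernel averages in the $x$ and $y$ directions, and asked how the performance of such detectors should be measured. He observed that the Hausdorff distance can be determined by a single stray point. He suggested instead a measure $d^*$ that averages the proportions of missed and false detections. He also noted that $d^*$ treats a very small displacement as a complete failure. In image processing, this defect is avoided by allowing a tolerance, as in the partial Hausdorff distance of Huttenlocher *et al.* (1993) and the benchmark of Martin *et al.* (2004). All these measures require a reference set of true edges.

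In the statistical literature, Korostelev and Tsybakov (1993) obtained minimax rates for estimating boundaries. Optimal or nearly optimal rates have since been reached by Bayesian, Gibbs and neural network methods (Li and Ghosal 2017; Syring and Martin 2020; Kim and Ohn 2026). Bengs *et al.* (2019) constructed asymptotic confidence sets for one JLC of prescribed smoothness. Closest to our problem are results on functionals and tests. Korostelev and Tsybakov (1993, Chapter 8) estimated linear functionals of a boundary faster than the boundary itself. Gayraud and Tsybakov (2002) tested parametric hypotheses about the contour in a binary image. Reiß and Wahl (2019) found optimal rates for estimating and testing $L^p$ norms of a single Hölder boundary in a Poisson model.

These results do not provide the error of an arbitrary detector on a surface with unknown geometry. The obvious remedy is to substitute a good estimator for the true JLCs. However, Lipschitz JLCs can be located only to within order $(\log n/n)^{1/2}$, while a detector may be far more accurate on the surface at hand. The theory for regression functions is also discouraging. Honest confidence bands cannot adapt to smoothness (Low 1997; Genovese and Wasserman 2008). If a small proportion of the function may be left uncovered, adaptation is possible, but only up to twice the minimal smoothness (Cai *et al.* 2014).

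We show that JLCs behave differently. Write $\nu=n/\sigma^2$. Under the assumptions of Section 2, a version of $d^*$ with tolerance $t$ can be estimated, up to constant factors and an additive error of order $(\nu t)^{-1/2}$, for any detector that leaves a quarter of the data unused. The estimate is informative down to tolerances of order $1/\nu$, or down to the pixel size if that is larger. Up to a logarithm, $1/\nu$ is the *square* of the accuracy with which the JLCs can be located. No such result is possible for the Hausdorff distance. Measures based on proportions therefore have an advantage beyond robustness: they can be checked from the data.

The idea is to measure the jump twice along the detected curve, once with windows close to it and once with windows farther away. A displacement of the true curve to either side reduces the first measurement. Displacements in opposite directions thus add up instead of cancelling, and they can be accumulated along the whole curve even when none of them is individually visible.

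Section 2 describes the model and the procedure. Section 3 gives its accuracy and the corresponding lower bounds. Section 4 applies it to confidence regions, and Section 5 contains some remarks. The proofs are in the Appendix.

## 2 The Evaluation Procedure

Let $\Omega=[0,1]^2$ and consider the model

$$Z_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

We write $B(s,t)$ for the closed disc with centre $s$ and radius $t$, and $S^t$ for the closed $t$-neighborhood of a set $S$. One-dimensional Hausdorff measure is denoted by $\mathrm{len}$.

**(A 2.1)** The errors are independent of each other and of the design, and $Ee^{a\varepsilon_i}\le e^{a^2\sigma^2/2}$ for all real $a$. The number $\sigma\ge1$ is known and may depend on $n$. Either the $X_i$ are independent and uniform on $\Omega$, with $n$ divisible by 4, or they form the grid $\{(i/n_1,j/n_1):1\le i,j\le n_1\}$, with $n_1$ even. We put $\eta=0$ in the first case and $\eta=3/n_1$ in the second.

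**(A 2.2)** For a known constant $L\ge14$, we have $|f|\le L$, and there are a compact set $D\subset\Omega$ (the JLCs) and a set $\Sigma$ of at most $L$ *singular points* with the following properties.

(i) The function $f$ is $L$-Lipschitz on every line segment in $\Omega\setminus D$.

(ii) Every connected component of $D$ has diameter at least $1/L$, and $\mathrm{len}(D\cap B(s,t))\le Lt$ for every disc.

(iii) For $z\in D\setminus\Sigma$, the disc with centre $z$ and radius $\min\{1,d(z,\Sigma)\}/L$ lies in $\Omega$. In this disc, called the *chart* at $z$, the set $D$ coincides with a graph $y=g(x)$ or $x=g(y)$, where $g:R\to R$ is $L$-Lipschitz. There are $L$-Lipschitz functions $f_1,f_2$ on the chart, with $|f_1-f_2|\ge1/L$, such that $f=f_1$ on one side of the graph and $f=f_2$ on the other. At each point of the graph, $f$ equals one of the two.

Let $\mathcal F$ be the class of these surfaces. The JLCs need not be differentiable, their number is unknown, and they may cross or meet at positive angles.

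All statements are for sufficiently large $\nu=n/\sigma^2$, uniformly over the class concerned. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line.

### 2.1 The Performance Measure

Let $N_t(S)$ be the least number of discs of radius $t$ that cover $S$. For compact sets $S_1,S_2$, define

$$m_t(S_1,S_2)=N_t(S_1\setminus S_2^t)+N_t(S_2\setminus S_1^t),\qquad e_t(S_1,S_2)=t\,m_t(S_1,S_2). \tag{2.2}$$

If $S$ is a set of detected jumps, $e_t(S,D)$ adds the amounts of falsely detected and missed curve, both measured as lengths at resolution $t$. It vanishes exactly when the Hausdorff distance $d_H(S,D)$ is at most $t$. One stray point adds at most $t$ to it. Hence it has neither of the two defects discussed by Qiu (2002).

By (A 2.2)(ii), $\mathrm{len}(D)\ge 1/L$ unless $D$ is empty, and

$$\mathrm{len}(D\setminus S^t)\le L^2e_t(S,D)\,\mathrm{len}(D). \tag{2.3}$$

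The count $m_t$ is nonincreasing in $t$ and satisfies

$$m_{t+h}(S_1,S_3)\le m_t(S_1,S_2)+m_h(S_2,S_3). \tag{2.4}$$

Indeed, a point of $S_1\setminus S_3^{t+h}$ either lies outside $S_2^t$ or is within distance $t$ of a point of $S_2\setminus S_3^h$. The same argument applies with the roles of $S_1$ and $S_3$ exchanged.

### 2.2 Estimation of the Performance Measure

Split the data into four subsamples of equal size. On the grid, divide $\Omega$ into square blocks of $2\times2$ pixels, and let each subsample take one fixed position in every block. For a bounded function $\phi$, define

$$Y_k(\phi)=\frac4n\sum Z_i\phi(X_i)\quad\text{(random design)},\qquad Y_k(\phi)=\sum Z_i\int_{\text{block of }X_i}\phi\quad\text{(grid)},$$

where the sums run over subsample $k$. Then $EY_k(\phi)=\int_\Omega f(s')\phi(s)\,ds$. Here $s'=s$ for the random design, and on the grid $s'$ is the design point of subsample $k$ in the block containing $s$. In both cases $|s'-s|\le\eta$, and

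$$\mathrm{Var}\,Y_k(\phi)\le\frac{C\|\phi\|_2^2}{\nu},\qquad P(|Y_k(\phi)-EY_k(\phi)|\ge a)\le2\exp\Big(-\frac{c\nu a^2}{\|\phi\|_2^2+a\|\phi\|_\infty}\Big). \tag{2.5}$$

On the grid, these bounds follow from (A 2.1) and the Cauchy–Schwarz inequality. For the random design, they follow from $E(Z_i^2\mid X_i)\le C\sigma^2$ and Bernstein's inequality.

Put $\lambda=L+1$, $K=4\lambda^2$ and $K_2=40L^3$. Let $K_1$ and $K_3$ be sufficiently large constants depending only on $L$. We use three lengths of the same order:

- $r$ is the smallest reciprocal of an integer with $r\ge K_1(\log\nu/\nu)^{1/2}$;
- $R=2\lambda(K_2+3)r$;
- $\ell$ is the smallest reciprocal of an integer with $\ell\ge8\lambda R$.

Note that $\eta=o(r)$. Let $S\subset\Omega$ be a compact set of detected jumps, computed without subsample 4. Let $t>0$ satisfy $\eta\le t\le r$.

**Step 1 (rough detection).** Divide $\Omega$ into squares $Q$ of side $r$, and put $\bar Z_Q=Y_1(1_Q)/r^2$. Flag $Q$ if two squares with centres within $K_2r$ of its centre have averages differing by at least $1/(2L)$. Let $F$ be the union of the flagged closed squares.

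**Step 2 (tracing).** Divide $\Omega$ into *cells* of side $\ell$, and call a cell *active* if it meets $F$. For an active cell $V$ with centre $(x_V,y_V)$, put

$$I=[x_V-\ell,x_V+\ell],\quad I'=[x_V-2\ell,x_V+2\ell],\quad W=I'\times[y_V-4L\ell,y_V+4L\ell].$$

For an $L$-Lipschitz function $P$ on $I'$, write $u(x,y)=y-P(x)$. The graph of $P$ is *admissible* if

(a) $|u|\le R/2$ on $F\cap W$; and

(b) the points $(x_V,P(x_V)\pm R)$ lie in $\Omega$, and the averages $\bar Z_Q$ of the squares containing them differ by at least $1/(2L)$.

Let $\varsigma_V$ be the sign of the upper average minus the lower one. Graphs $x=P(y)$ are treated in the same way, with the coordinates exchanged.

A *tracing* is a choice of one admissible graph in every active cell that has one. Let $\Gamma$ be the union of its *short pieces*, which lie over the intervals $I$. Let $\Gamma'$ be the union of its *long pieces*, which lie over the intervals $I'$. Choose a tracing that minimizes the integer $m_{2t}(S,\Gamma)+m_{2t}(S,\Gamma')$.

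**Step 3 (two measurements of the jump).** For each chosen graph, define

$$M_V(h)=\frac{\varsigma_V}{2\ell h}\,Y_4\Big(1_{\{x\in I,\ h<u\le2h\}}-1_{\{x\in I,\ h<-u\le2h\}}\Big). \tag{2.6}$$

This is a difference of one-sided averages as in Qiu (2002), with the windows bent along the graph. With $w=3Kt$, so that $2w\le R$, set

$$T=2\ell\sum_V\{M_V(R)-M_V(w)\},\qquad \hat e_t(S)=K_3\{e_{2t}(S,\Gamma)+T\}. \tag{2.7}$$

For $t>r$, the set $F$ is accurate enough to replace $D$, and we put $\hat e_t(S)=K_3\,e_{(K_2+4)t}(S,F)$.

## 3 Accuracy of the Estimated Performance

Let $\mathcal E$ be the event that $|\bar Z_Q-E\bar Z_Q|\le1/(20L)$ for every square $Q$. By (2.5), $P(\mathcal E)\ge1-1/\nu$ when $K_1$ is large enough.

**Theorem 3.1** Assume (A 2.1) and (A 2.2). There are constants $A$ and $C$, depending only on $L$, with the following property. Let $S\subset\Omega$ be any compact set computed without subsample 4. Let $t>0$ be nonrandom with $t\ge\eta$, and let $\zeta\ge1$. Then

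$$e_{At}(S,D)-\frac{C\zeta}{\sqrt{\nu t}}\ \le\ \hat e_t(S)\ \le\ C\,e_t(S,D)+\frac{C\zeta}{\sqrt{\nu t}} \tag{3.1}$$

holds on $\mathcal E$, except on an event of probability at most $\zeta^{-2}$.

The proof is in Appendix A. The left inequality says that a small value of $\hat e_t(S)$ certifies the detector. The right inequality says that an accurate detector receives such a certificate, whatever the reason for its accuracy. The set $S$ may have gaps, thick parts and scattered false detections.

**Remark 3.1** On an $n_1\times n_1$ image, take $t=3/n_1$. The additive error in (3.1) is then of order $\sigma/\sqrt{n_1}$. Accuracy to a bounded number of pixels can therefore be certified whenever $\sigma=o(\sqrt{n_1})$. By comparison, the band $F$ is of order $\sigma\sqrt{\log\nu}$ pixels wide.

For the lower bounds, let $f_0=1_{\{y>1/2\}}$ and let $D_0$ be its JLC. They hold already for the detector that always reports $D_0$.

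**Theorem 3.2** Assume (A 2.1) with $N(0,\sigma^2)$ errors.

(i) For all constants $A,C\ge1$ there is $c>0$, depending on $A$ and $L$, with the following property. Let $0<t\le c\nu^{-1/2}$. Suppose that a statistic $\tilde e$ and a number $a\ge0$ satisfy

$$P_f\{e_{At}(D_0,D)-a\le\tilde e\le Ce_t(D_0,D)+a\}\ge0.9\quad\text{for all }f\in\mathcal F.$$

Then $a\ge c\min\{1,(\nu t)^{-1/2}\}$.

(ii) Suppose that a statistic $\tilde d$ satisfies $P_f\{d_H(D_0,D)\le\tilde d\}\ge0.9$ for all $f\in\mathcal F$ with $D\ne\emptyset$. Then

$$P_{f_0}\{\tilde d\ge c(\log\nu/\nu)^{1/2}\}\ge1/2.$$

The proof is in Appendix C.

**Remark 3.2** In (ii), the true Hausdorff distance under $f_0$ is zero. On the other hand, (A.2) below shows that $d_H(S,F)$ is within $Cr$ of $d_H(S,D)$. For the Hausdorff distance, then, no honest method improves in order on substituting the rough estimator $F$ for the true JLCs.

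## 4 Confidence Regions for the Jump Location Curves

Fix $0<\alpha\le1/10$, and let $0\le p\le1/10$, where $p$ may depend on $n$. A random region $\hat G\subset\Omega$ is called *honest* if

$$P_f\{\mathrm{len}(D\setminus\hat G)\le p\,\mathrm{len}(D)\}\ge1-\alpha\quad\text{for all }f\in\mathcal F. \tag{4.1}$$

The area of $\hat G$ and the proportion $p$ are the continuous counterparts of the two terms of $d^*$. We ask how small the first can be when the second is guaranteed. The next result converts any list of detectors into an honest region.

**Theorem 4.1** Assume (A 2.1) and (A 2.2), and let $p>0$. Let $S_{k,t}\subset\Omega$ be compact sets computed without subsample 4, for $k=1,2,\dots$ and $t\in\{2^{-j}:j\ge0\}$. There are a constant $C_0=C_0(L)$ and an honest region $\hat G$ for which the following holds with probability at least $1-\alpha/2$. We have $\mathrm{area}(\hat G)\le Cr$, and $\mathrm{area}(\hat G)\le Ct$ for every pair $(k,t)$ such that

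$$t\ge\eta+\frac{C_02^k}{\alpha\nu p^2}\qquad\text{and}\qquad e_t(S_{k,t},D)\le cp. \tag{4.2}$$

In particular, a single detector $S$ yields an honest region whose area is at most of order $d_H(S,D)+\eta+1/(\nu p^2)$. The distance in this bound is the actual error of $S$ on the surface observed, not its worst error over $\mathcal F$.

For $\beta>1$ and $H>0$, put $q=\lceil\beta\rceil-1$. Let $\mathcal F_\beta(H)$ consist of those $f\in\mathcal F$ for which the functions $g$ in (A 2.2)(iii) can be chosen as follows: the derivatives of orders $1,\dots,q$ are bounded by $H$, and $g^{(q)}$ is $(\beta-q)$-Hölder with constant $H$. Define

$$a_\beta(p)=\min\left\{\Big(\frac{\log\nu}{\nu}\Big)^{1/2},\ \ \eta+\Big(\frac{\log(1/p)}{\nu}\Big)^{\beta/(\beta+1)}+\frac1{\nu p^2}\right\}, \tag{4.3}$$

where the second entry is infinite for $p=0$.

**Theorem 4.2** Assume (A 2.1). There is an honest region $\hat G$, constructed without knowledge of $\beta$ or $H$, such that for every $\beta>1$ and $H>0$,

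$$\inf_{f\in\mathcal F_\beta(H)}P_f\{\mathrm{area}(\hat G)\le C'a_\beta(p)\}\ge1-\alpha$$

for large $\nu$. The constant $C'$ depends only on $L,\alpha,\beta$ and $H$.

**Theorem 4.3** Assume (A 2.1) with $N(0,\sigma^2)$ errors, and let $\hat G$ be honest. Each of the following bounds holds with probability at least $1/2$.

(i) Under $f_0$, $\ \mathrm{area}(\hat G)\ge c\,[\eta+\min\{1/(\nu p^2),\nu^{-1/2}\}]$.

(ii) If $p\le\nu^{-1/4-\epsilon}$ for a fixed $\epsilon>0$, then under $f_0$, $\ \mathrm{area}(\hat G)\ge c_\epsilon(\log\nu/\nu)^{1/2}$.

(iii) If $p\ge\nu^{-1/4}$, then under some $f\in\mathcal F_\beta(H)$, $\ \mathrm{area}(\hat G)\ge c_{\beta,H}\{\log(1/p)/\nu\}^{\beta/(\beta+1)}$.

Theorems 4.1 and 4.2 are proved in Appendix B, and Theorem 4.3 in Appendix C. For Gaussian errors, they show that $a_\beta(p)$ is the optimal order of the area when $p\ge\nu^{-1/4}$ or $p\le\nu^{-1/4-\epsilon}$. Between these ranges, our bounds differ by at most a factor of order $\sqrt{\log\nu}$.

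**Remark 4.1** Consider the random design with Gaussian errors. For fixed $p>0$, one region has area of order $\nu^{-\beta/(\beta+1)}$ for every $\beta>1$. There is no logarithmic loss and no upper limit on $\beta$. For $p=\nu^{-\kappa}$ with $\kappa>0$, there are three regimes.

- If $\kappa\le1/(2\beta+2)$, knowing $\beta$ would not improve the order, because the proof of Theorem 4.3(iii) uses honesty over $\mathcal F_\beta(H)$ only.
- If $1/(2\beta+2)<\kappa\le1/4$, the optimal area multiplied by $p^2$ is of order $\sigma^2/n$.
- If $\kappa>1/4$, even a straight JLC requires a region of the same order of area as the roughest one.

## 5 Concluding Remarks

Under (A 2.1) and (A 2.2), the missed and false detections of a jump detector can be measured from the data, up to constant factors, at scales where the JLCs themselves cannot be recovered. The Hausdorff distance cannot be measured at these scales. This gives a statistical reason for preferring measures based on proportions, and it leads to honest confidence regions that adapt to all degrees of smoothness above one.

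Several issues remain. The constants were chosen to simplify the proofs and are too large for direct use, and we have not carried out a numerical study. We have not analyzed the cost of the minimization in Step 2. The procedure requires bounds for $L$ and $\sigma$, and it does not cover jumps whose magnitude fades to zero. Finally, the logarithmic gap for $p$ just below $\nu^{-1/4}$ is open.

## Appendix

## A Proof of Theorem 3.1

Let $z\in D$. By (A 2.2)(ii), the distances from $z$ to the points of its component fill the interval $[0,1/(2L)]$. Hence $\mathrm{len}(D\cap B(z,t/2))\ge t/2$ for $t\le1/L$. Applying this to a maximal $t$-separated set and using the upper length bound, we obtain

$$N_t(D\cap B(s,h))\le Ch/t\qquad\text{for }t\le\min\{h,1/L\}. \tag{A.1}$$

In particular, $\mathrm{area}(D^t)\le Ct$ for $t\le 1/L$. From now on we condition on all information other than subsample 4, and we assume that $\mathcal E$ holds.

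**Step 1 (the rough estimator).** We show that

$$D\subset F\subset D^{(K_2+3)r}. \tag{A.2}$$

Suppose that the centre of $Q$ is more than $(K_2+2)r$ from $D$. All points $s'$ involved in deciding whether to flag $Q$ then lie in a convex subset of $\Omega\setminus D$ of diameter $O(r)$. The averages differ by at most $1/(10L)+o(1)$, so $Q$ is not flagged. This gives the second inclusion.

Now let $z\in D$. The distances from $z$ to points within $10L^2r$ of $\Sigma$ form a set of measure at most $20L^3r$. So there is $z_1\in D$ with $|z_1-z|\le30L^3r$ whose chart has radius at least $10Lr$. Move from $z_1$ by $\pm3\lambda r$ along the dependent coordinate of this chart. The two resulting points are on opposite sides of the graph and at distance at least $3r$ from it. The squares containing them, enlarged by $\eta$, are on opposite sides within the chart. Their averages differ by at least $1/L-1/(10L)-o(1)$. Thus the square containing $z$ is flagged, and (A.2) follows.

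If $t>r$, then (A.2) gives $m_{(K_2+3)t}(F,D)=0$. By (2.4),

$$m_{(2K_2+7)t}(S,D)\le m_{(K_2+4)t}(S,F)\le m_t(S,D).$$

This proves (3.1) for $t>r$, provided $A\ge2K_2+7$ and $K_3\ge A$. Assume henceforth that $t\le r$. Note that $\eta\le w/K$.

**Step 2 (geometry of admissible graphs).** By (A.1) and (A.2), there are at most $C/\ell$ active cells, and each has a point $z_0\in D$ within $\ell$ of its centre. Call an active cell *regular* if its centre is at least $21L^2\ell$ from $\Sigma$. At most $C$ active cells are irregular.

For a regular cell $V$, the chart at $z_0$ has radius at least $20L\ell$. It contains $W$, in either orientation, together with the nearest point of $D$ to each point of $W$. Write the graph in this chart as $\xi'=g(\xi)$, where $(\xi,\xi')$ is $(x,y)$ or $(y,x)$. Then

$$d(s,D)\ge|\xi'-g(\xi)|/\lambda\qquad\text{for }s\in W. \tag{A.3}$$

The graph of $g$ is admissible. Condition (a) follows from (A.2), (A.3) and the definition of $R$, and condition (b) follows as in Step 1. Its long piece lies in $D$, and its short piece contains $D\cap V$. Let $\Gamma_*,\Gamma_*'$ come from a tracing that uses these graphs in all regular cells. Only irregular cells contribute to their mismatch with $D$, so (A.1) gives

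$$m_t(\Gamma_*,D)+m_t(\Gamma'_*,D)\le C\ell/t. \tag{A.4}$$

Next consider any admissible graph in a regular cell, say $y=P(x)$. Its orientation need not agree with that of the chart. The function $u$ is $\lambda$-Lipschitz. Since $V$ meets $F$, condition (a) implies $|P-y_V|\le3L\ell$ on $I'$. The sets

$$U_\pm=\{s\in W:\pm u(s)>R/2\}$$

are connected, and they miss $D$ by (a) and (A.2). Each therefore lies on one side of $D$. They contain the $\eta$-enlargements of the two squares in (b). On $\mathcal E$, condition (b) thus forces them to lie on different sides, and $\varsigma_V$ is the sign of the true jump from $U_-$ to $U_+$. Call the side containing $U_+$ *positive* and the other side *negative*.

Every vertical segment joining $U_-$ to $U_+$ meets $D$. Hence every point of $W$ with $|u|\le R/2$ is within $R$ of $D$. This yields the following fact.

**(∗)** Let $z\in D\cap W$ have abscissa within $3\ell/2$ of $x_V$. The segment centred at $z$, parallel to the $\xi'$-axis and of half-length $2\lambda R$, has its positive end in $U_+$ and its negative end in $U_-$.

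Indeed, the segment lies in $W$ because $2\lambda R\le\ell/4$. By (A.3), its ends are at least $2R$ from $D$, so they belong to $U_+\cup U_-$.

**Step 3 (mean and variance of $T$).** In a regular cell, call a point $s$ *wrong* if $x\in I$, $w<|u(s)|\le2w$, and $f(s')$ is the value belonging to the side opposite to the sign of $u(s)$. Let $a_V$ be the area of the wrong set, and let $a$ be the sum of $a_V$ over regular cells.

For $s$ in one of the four strips used in $M_V(R)-M_V(w)$, let $f^*(s)$ be the value at $s'$ of the chart function belonging to the side indicated by the sign of $u(s)$. On the two outer strips $f(s')=f^*(s)$, since $s'\in U_\pm$. Also, $f^*(s)$ differs by $O(R)$ from the value of the same chart function at $(x,P(x))$. These latter values cancel in $M_V(R)-M_V(w)$. Finally, each wrong point reduces the inner difference, whichever strip it lies in. Therefore

$$2\ell\,E\{M_V(R)-M_V(w)\}=\frac1w\int_{\text{wrong set}}|f_1-f_2|(s')\,ds+O(\ell R).$$

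An irregular cell contributes $O(\ell)$ to $\mu=ET$. Since $1/L\le|f_1-f_2|\le C$, we get

$$ca/w-Cr\le\mu\le Ca/w+Cr. \tag{A.5}$$

Each term of $T$ has the form $Y_4(\phi_V)$ with $\|\phi_V\|_2^2\le C\ell/w$. There are at most $C/\ell$ terms, and their supports have bounded overlap. By (2.5) applied to $\sum_V\phi_V$,

$$\mathrm{Var}\,T\le C/(\nu w). \tag{A.6}$$

**Step 4 (errors of the tracing produce wrong points).** We show that

$$m_{Kw}(\Gamma,D)\le C(a/w^2+\ell/w). \tag{A.7}$$

Irregular cells contribute at most $C\ell/w$. Fix a regular cell $V$.

First let $s_0=(x_0,P(x_0))$ be a point of its short piece with $d(s_0,D)>Kw$. The disc $B(s_0,Kw)$ lies on one side of $D$. Hence one of the two sets

$$\{x\in I,\ |x-x_0|\le w,\ w<\pm u\le2w\}$$

consists of wrong points. It has area at least $w^2$ and lies within $(\lambda+2)w$ of $s_0$. Points $s_0$ that are more than $Kw$ apart give disjoint sets. Taking a maximal separated family, we cover all such $s_0$ by at most $a_V/w^2$ discs of radius $Kw$.

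Next let $z\in D\cap V$ satisfy $d(z,\Gamma)>Kw$. Then $|u(z)|>Kw$, and by symmetry we may assume $u(z)>Kw$. Follow the segment in (∗) from $z$ into the negative side. It ends in $U_-$, so it passes through a point $s_1$ with $u(s_1)=3w/2$. We have $|s_1-z|\ge(K-2)w/\lambda$, and (A.3) gives $d(s_1,D)\ge3w$. The disc $B(s_1,w/(4\lambda))$ lies in the upper inner strip, and its $\eta$-enlargement lies on the negative side. So this disc consists of wrong points.

The point $s_1$ has the same $\xi$-coordinate as $z$. Points $z$ that are more than $Kw$ apart have $\xi$-coordinates more than $Kw/\lambda$ apart, and so they give disjoint discs. All such $z$ are therefore covered by at most $Ca_V/w^2$ discs of radius $Kw$. Summing over the cells proves (A.7).

**Step 5 (wrong points come from errors of the tracing).** We show that

$$a\le Cw^2\,m_{w/K}(\Gamma',D). \tag{A.8}$$

Let $s$ be wrong in a regular cell, say with $u(s)>w$. Then $u(s')>w/2$, and $s'$ lies on the negative side or on $D$. Moving vertically upward from $s'$ to $U_+$, we meet a point $z\in D$ with $u(z)>w/2$. By (∗), the segment through $z$ crosses the long piece at a point $s_1$ with the same $\xi$-coordinate as $z$. Since $u(s_1)=0$, we have $|s_1-z|>w/(2\lambda)$. By (A.3), $d(s_1,D)>w/K$.

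Suppose that $N$ discs of radius $w/K$ cover the part of this long piece outside $D^{w/K}$. The $\xi$-coordinates of all the points $z$ above then lie in $N$ intervals of length $2w/K$. So these points lie in $N$ sets of diameter at most $2\lambda w/K$. The abscissas of the wrong points consequently lie in $N$ intervals of length at most $2\lambda w/K+2\eta\le2w$. This gives $a_V\le4w^2N$. A disc of radius $w/K$ meets at most $C$ long pieces, and (A.8) follows.

**Step 6 (conclusion).** By the choice of the tracing, (2.4) and (A.4),

$$m_{2t}(S,\Gamma)+m_{2t}(S,\Gamma')\le2m_t(S,D)+C\ell/t.$$

Another use of (2.4) gives $m_{3t}(\Gamma',D)\le3m_t(S,D)+C\ell/t$. Since $w/K=3t$, (A.5) and (A.8) yield

$$e_{2t}(S,\Gamma)+\mu\le C\{e_t(S,D)+r\}.$$

For the other direction, take $A=\max\{2+3K^2,\,2K_2+7\}$. By (2.4), (A.7) and (A.5),

$$e_{At}(S,D)\le At\{m_{2t}(S,\Gamma)+m_{Kw}(\Gamma,D)\}\le C\{e_{2t}(S,\Gamma)+a/w+r\}\le K_3\{e_{2t}(S,\Gamma)+\mu\}+Cr,$$

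provided $K_3$ is large enough. By (A.6) and Chebyshev's inequality, $|T-\mu|\le C\zeta/\sqrt{\nu t}$ with conditional probability at least $1-\zeta^{-2}$. Finally, $r\le(\nu t)^{-1/2}$ because $\nu r^3\to0$. This proves (3.1). ∎

## B Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** We build the region from an estimate of the loss on withheld data, a principle used for confidence balls by Robins and van der Vaart (2006).

Consider the pairs $(k,t)$ with $t\le r$ that satisfy the first condition in (4.2). Accept a pair if $\hat e_t(S_{k,t})\le p/(2L^2)$. Let $\hat G=S_{k,t}^{At}\cap\Omega$ for an accepted pair with the least $t$, and let $\hat G=F$ if no pair is accepted.

For each pair, apply Theorem 3.1 with $\zeta$ chosen so that the additive error equals $p/(4L^2)$. Then $\zeta^{-2}\le C/(\nu tp^2)$. The sum of these bounds over all pairs is at most $C\alpha/C_0$, which is at most $\alpha/4$ for large $C_0$. So with probability at least $1-\alpha/2$, the event $\mathcal E$ holds and (3.1) holds for all pairs. We work on this event.

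An accepted pair has $e_{At}(S_{k,t},D)\le p/L^2$. By (2.3), its region misses at most a proportion $p$ of $D$. Its area is at most

$$\mathrm{area}(D^{2At})+\pi(2At)^2m_{At}(S_{k,t},D)\le Ct.$$

By (A.1) and (A.2), the set $F$ contains $D$ and has area at most $Cr$. Thus $\hat G$ is honest and has area at most $Cr$. If a pair with $t\le r$ satisfies (4.2) with $c$ small enough, the right inequality in (3.1) shows that it is accepted. Pairs with $t>r$ are covered by the bound $Cr$. ∎

**Proof of Theorem 4.2.** For $p=0$, take $\hat G=F$. For $p>0$, we apply Theorem 4.1 to piecewise polynomial detectors of the kind used by Korostelev and Tsybakov (1993). Their orientation is chosen by the two-direction criterion of Qiu (2002).

**Step 1 (the detectors).** For a degree $q\ge1$ and $t\le r$, put $\omega=t/\Lambda_q$. The constant $\Lambda_q$ is chosen below and depends only on $q,L$ and $\alpha$. Let $b$ be the smallest reciprocal of an integer with

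$$b\ge\max\{\log(1/p)/(\nu\omega),\ r\log\nu\}.$$

If there is no such $b$, or if $t>r$, put $S_{q,t}=\emptyset$. Otherwise divide $\Omega$ into *boxes* of side $b$, and compute their averages from subsample 1.

For a box that meets $F$, with centre $(x_0,y_0)$, let $M^{(1)}$ be the average of the box three places above it minus that of the box three places below it. Let $M^{(2)}$ be the corresponding horizontal difference. Skip the box if one of these four boxes is outside $\Omega$. After exchanging or reflecting the coordinates, assume that $M^{(1)}\ge|M^{(2)}|$. Let $\tau$ be the mean of the two averages in $M^{(1)}$.

Let $\mathcal P$ be the finite set of polynomials

$$P(x)=y_0+\omega\sum_{i=0}^q k_i\Big(\frac{x-x_0}{b}\Big)^i,\qquad k_i\text{ integers},$$

with $|P(x_0)-y_0|\le5b$ and $|P'|\le14$ on $J=[x_0-b,x_0+b]$. Put $G_P=\{x\in J,\ P(x)<y\le y_0+20b\}$, and let $\hat P$ maximize

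$$\Psi(P)=Y_2(1_{G_P})-\tau\,\mathrm{area}(G_P)$$

over $\mathcal P$. The set $S_{q,t}$ is the union of the fitted graphs, intersected with $\Omega$.

**Step 2 (choice of the pair).** Let $f\in\mathcal F_\beta(H)$ and $q=\lceil\beta\rceil-1$. Let $a'$ be the second entry in (4.3), and take a dyadic $t\in[\Lambda a',2\Lambda a')$, where $\Lambda$ is a large constant depending on $L,\alpha,\beta$ and $H$. If $t>r$, the bound $Cr$ in Theorem 4.1 suffices.

Suppose that $t\le r$. For large $\Lambda$, the first condition in (4.2) holds with $k=q$, and $\omega\ge\eta$. Moreover $p\ge(\nu r)^{-1/2}$, so $\log(1/p)\le\log\nu$ and $r\log\nu=o(p)$. We also have

$$\frac{\log(1/p)}{\nu\omega}\le\frac{\Lambda_q}{\Lambda}\min\Big\{p^2\log(1/p),\ \Big(\frac{\log(1/p)}{\nu}\Big)^{1/(\beta+1)}\Big\}.$$

Bounding the minimum by the geometric mean shows that $b=o(p)$. Since $\beta>1$, we have $(r\log\nu)^\beta=o(\nu^{-\beta/(\beta+1)})$. So $b^\beta/\omega$ is below any prescribed constant when $\Lambda$ and $\nu$ are large. Finally, $\omega\le t\le r=o(b)$.

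**Step 3 (orientation).** By (2.5), with probability $1-o(1)$ the event $\mathcal E$ holds and all box averages are within $(\log\nu)^{-1/2}$ of their means. Condition on such an outcome of subsample 1. At most $C/b$ boxes meet $F$. For all but $C$ of them, there is a point of $D$ within $b$ of the centre whose chart has radius at least $100b$. Consider such a box.

Within distance $100b$ of that point, the direction of $D$ and the two levels $f_1,f_2$ are constant up to $o(1)$. Let $\Delta\ge1/L$ be the jump magnitude there. One coordinate of the unit normal is at least $1/\sqrt2$ in absolute value. The two comparison boxes in that direction have centres at least $(3/\sqrt2-1)b>1.1b$ from the tangent line, on opposite sides. Hence $M^{(1)}\ge\Delta-o(1)$.

It follows that, up to $o(1)$ of their areas, the upper comparison box is on the high side and the lower one is on the low side. So $\tau$ is the midpoint of the two levels, up to $o(1)$. The two centres are also at least $b/4$ from the tangent line, on opposite sides. Since they are $6b$ apart, the tangent has slope at most 12 in absolute value.

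Near the box, $D$ is therefore a graph $y=g(x)$ with $|g'|\le13$ and $|g(x_0)-y_0|\le4b$. On $J$, the function $g$ differs from its Taylor polynomial of degree $q$ by at most $C_{\beta,H}b^\beta\le\omega$. If the chart has the other orientation, this uses the inverse function theorem, which applies because the slope in that orientation is bounded away from zero. Rounding the Taylor coefficients changes the derivative by $O(\omega/b)=o(1)$. It thus gives $P_0\in\mathcal P$ with $\sup_J|P_0-g|\le(q+2)\omega$.

**Step 4 (the fit).** For $P\in\mathcal P$, let $j$ be the largest absolute difference between its integer coefficients and those of $P_0$. Equivalence of norms on polynomials of degree $q$ gives

$$c_qb\omega j\le\mathrm{area}(G_P\triangle G_{P_0})\le C_qb\omega j,$$

where the constants here and below depend only on $q$ and $L$. Outside the band $|y-g(x)|\le(q+16)\omega$, the quantity $f(s')-\tau$ has the sign of $y-P_0(x)$ and absolute value at least $1/(4L)$. Hence

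$$E\{\Psi(P)-\Psi(P_0)\}\le-c_qb\omega j+C_qb\omega.$$

For $j\ge j_0(q,L)$, (2.5) shows that $\Psi(P)\ge\Psi(P_0)$ has probability at most $2\exp(-c_q\nu b\omega j)\le2p^{c_qj}$. At most $(2j+1)^{q+1}$ polynomials have a given $j$, and for them $\sup_J|P-g|\le(q+2)(j+1)\omega$. Since $p\le1/10$, for any $\gamma>0$ we can choose $\Lambda_q$ so that the event $\sup_J|\hat P-g|>t$ has probability at most

$$\sum_{j>\Lambda_q/(q+2)-1}2(2j+1)^{q+1}p^{c_qj}\le\gamma p.$$

If $\sup_J|\hat P-g|\le t$, the fitted graph lies in $D^t$, and the part of $D$ in the box lies in $S_{q,t}^t$. Every other box contributes at most $Cb/t$ to $m_t(S_{q,t},D)$, by (A.1). The conditional mean of $e_t(S_{q,t},D)$ is thus at most $C(\gamma p+b)$.

Take $\gamma$ small in terms of $\alpha$ and $L$, and recall that $b=o(p)$. By Markov's inequality, the second condition in (4.2) holds with probability at least $1-\alpha/2$. Theorem 4.1 completes the proof. ∎

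## C Proofs of Theorems 4.3 and 3.2

We use a prior with independent bumps, as do Reiß and Wahl (2019) for functionals of a boundary. Here the bumps have random heights, so that a region needs area in order to cover them.

Fix a smooth function $\psi:R\to[0,1]$ that vanishes outside $[0,1]$ and equals 1 on $[1/4,3/4]$. Divide $[1/4,3/4]$ into $N$ intervals of length $b=1/(2N)$, with left ends $x_j$. Put

$$g(x)=h\sum_{j=1}^N\theta_jU_j\,\psi\Big(\frac{x-x_j}{b}\Big),\qquad f=1_{\{y>1/2+g(x)\}},$$

where the $\theta_j$ are Bernoulli with mean $\rho$, the $U_j$ are uniform on $[0,1]$, and all are independent. Assume that $h\|\psi'\|_\infty\le b$. For large $N$, these surfaces belong to $\mathcal F$, with the two ends of the JLC as singular points, and $\mathrm{len}(D)<5/4$. Let $\bar P$ be the law of the data under this prior, and put $\chi=2\nu hb$.

**Lemma C.1** Let $\hat G$ satisfy the inequality in (4.1) for all these surfaces. Suppose that for some $M>0$, possibly depending on $\nu$,

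$$\chi\le10^{-3}\min\{M,M^2\},\qquad 7p\le\rho e^{-2M},\qquad N\rho e^{-2M}\to\infty. \tag{C.1}$$

Then $\bar P\{\mathrm{area}(\hat G)\le h/100\}\le1/5$ for large $\nu$. If in addition

$$N\rho^2(e^{2\chi}-1)\le1/50, \tag{C.2}$$

then $P_{f_0}\{\mathrm{area}(\hat G)\le h/100\}\le3/10$.

*Proof.* Let $k_j$ be the number of design points in $[x_j,x_j+b)\times(1/2,1/2+h]$. For both designs, $Ek_j\le2nhb=\sigma^2\chi$. On the grid this uses $h\le b$ and the fact that $y=1/2$ is a row.

The likelihood ratio of a $j$th bump with amplitude $v\in[0,1]$ against no bump is

$$\mathcal L_j(v)=\exp\Big\{\sigma^{-2}\sum(1/2-Z_i)\Big\},$$

where the sum is over the design points above $y=1/2$ and on or below that bump. These sets of points increase with $v$, and $|1/2-f(X_i)|=1/2$. Call $j$ *ambiguous* if $|\log\mathcal L_j(v)|\le M$ for all $v$. Apply Markov's inequality to $k_j$ and Kolmogorov's maximal inequality to the partial sums of the errors. The probability that $j$ is not ambiguous is then at most $\chi/M+4\chi/M^2\le1/200$. With probability at least $19/20$, there are therefore at least $0.9N$ ambiguous indices.

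Given the data, the pairs $(\theta_j,U_j)$ are independent. For an ambiguous $j$, the posterior probability of $\{\theta_j=1,\ U_j\in dv\}$ is

$$\frac{\rho\,\mathcal L_j(v)\,dv}{1-\rho+\rho\int_0^1\mathcal L_j}\ \ge\ \rho e^{-2M}dv.$$

Let $\varphi_j(v)$ be the proportion of the segment $[x_j+b/4,x_j+3b/4]\times\{1/2+vh\}$ that lies outside $\hat G$. If $\mathrm{area}(\hat G)\le h/100$, Fubini's theorem gives

$$\sum_j\int_0^1(1-\varphi_j)\le\frac{h/100}{hb/2}=0.04N.$$

If there are also at least $0.9N$ ambiguous indices, the sum $\Phi=\sum_j\theta_j\varphi_j(U_j)$ has posterior mean at least $0.86N\rho e^{-2M}$. Its posterior variance is at most its mean. By (C.1), $\Phi>0.8N\rho e^{-2M}$ with posterior probability $1-o(1)$. In that case

$$\mathrm{len}(D\setminus\hat G)\ge\Phi b/2>\rho e^{-2M}/5\ge p\,\mathrm{len}(D).$$

Honesty now gives $\bar P\{\mathrm{area}(\hat G)\le h/100\}\le\alpha+1/20+o(1)\le1/5$.

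For the second assertion, condition on the design. The likelihood ratio of $\bar P$ to $P_{f_0}$ is a product of the factors $1-\rho+\rho\int_0^1\mathcal L_j$. Under $f_0$ these are independent, with second moments at most $1+\rho^2(e^{k_j/\sigma^2}-1)$. The conditional Kullback–Leibler divergence is thus at most $\rho^2\sum_j(e^{k_j/\sigma^2}-1)$. Since $k_j$ is binomial or constant and $\sigma\ge1$, we have $Ee^{k_j/\sigma^2}\le e^{2\chi}$. By (C.2) and Pinsker's inequality, the total variation distance between $\bar P$ and $P_{f_0}$ is at most $1/10$. ∎

**Proof of Theorem 4.3.** In (i) and (ii), take the largest $N$ for which $b\ge h\|\psi'\|_\infty$, so that $b$ and $h$ have the same order.

(i) It suffices to treat the two terms separately. Honesty for one value of $p$ implies honesty for larger values, so we may assume $p\ge\nu^{-1/4}$. Take $\rho=10p$, $M=1/6$ and $h=c_1/(\nu p^2)$. Then $\chi\le Cc_1^2$ and $N\rho\ge c\nu p^3\to\infty$. The left side of (C.2) is at most $Cp^2\nu h=Cc_1$. For small $c_1$, Lemma C.1 gives the term $1/(\nu p^2)$.

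For the term $\eta$ on the grid, note that the surfaces $1_{\{y>1/2+v/n_1\}}$, $0\le v<1$, all give the same law as $f_0$. Each of their JLCs has at least $0.9$ of its length covered with probability at least $0.9$. Suppose that the event $\{\mathrm{area}(\hat G)\le1/(3n_1)\}$ had probability above $1/2$. For every $v$, the covered length multiplied by the indicator of this event would have mean at least $0.36$. Integrating over $v$ would give $0.36\le1/3$, a contradiction.

(ii) We may assume $\epsilon\le1/8$. Take $\rho=\nu^{-1/4-\epsilon/2}$, $M=(\epsilon/8)\log\nu$ and $h=c_2(\log\nu/\nu)^{1/2}$, with $c_2$ so small that $\chi\le M/1000$. Then $\rho e^{-2M}=\nu^{-1/4-3\epsilon/4}$, and $N$ is of order $(\nu/\log\nu)^{1/2}$. So (C.1) holds. The left side of (C.2) is $O(\nu^{-3\epsilon/4})$, and Lemma C.1 applies.

(iii) Take $\rho=1$ and $M=c_3\log(1/p)$, where $c_3=\min\{1/20,1/(\beta+1)\}$. Let $b$ be of order $\{\log(1/p)/\nu\}^{1/(\beta+1)}$, and put $h=c_4b^\beta$. For small $c_4=c_4(\beta,H)$, all the surfaces lie in $\mathcal F_\beta(H)$ and the first condition in (C.1) holds. The second holds because $p^{0.9}\le1/7$. The third holds because $e^{-2M}\ge\nu^{-1/(2\beta+2)}$. By the first assertion of Lemma C.1, some surface in the support of the prior has $\mathrm{area}(\hat G)>h/100$ with probability at least $4/5$. ∎

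**Proof of Theorem 3.2.** Take $\alpha=1/10$.

(i) Put $p=2L^2a$. If $p>1/10$, there is nothing to prove. Otherwise let $\hat G=D_0^{At}\cap\Omega$ when $\tilde e\le a$, and $\hat G=\Omega$ when $\tilde e>a$. By (2.3), this region is honest. Since $e_t(D_0,D_0)=0$, its area under $f_0$ is at most $2At$ with probability at least $0.9$. Theorem 4.3(i) gives

$$2At\ge c'\min\{1/(\nu p^2),\nu^{-1/2}\}$$

for a constant $c'>0$. If $t<c'\nu^{-1/2}/(2A)$, this forces $p^2\ge c'/(2A\nu t)$, as required.

(ii) The region $D_0^{\tilde d}\cap\Omega$ is honest with $p=0$ and has area at most $2\tilde d$. Apply Theorem 4.3(ii). ∎
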